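# Spectral pollution in the interior penalty method for Maxwell's equations with $hp$-refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the symmetric interior penalty discontinuous Galerkin (DG) method, with Nédélec shape functions, for the Maxwell eigenvalue problem on quadtree and octree meshes with variable polynomial degree. We show that it fails on the standard meshes of $hp$-theory, namely dyadic geometric corner meshes with linearly increasing degrees. In two and three dimensions, for every positive slope and every fixed penalty parameter $\eta\ge16$, each nonnegative real number is a limit of positive discrete eigenvalues along a subsequence of the meshes. The cause is an almost conforming gradient at a hanging interface, whose eigenvalue we determine asymptotically. In two dimensions, a minimum rule for the coarse traces restores convergence of all eigenvalues as the local ratios of mesh size to degree tend to zero, for any irregularity and any degrees. For planar 1-irregular meshes with degree drops of at most one, we characterize exactly when the unmodified method is correct. In three dimensions, we construct quasi-uniform 2-irregular meshes with degrees one and two on which the DG method fails for every $\eta\ge16$, as does its full conforming subspace. The same constructions give lower bounds for subspace correction preconditioners.

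## 1. Introduction

Hanging nodes and variable polynomial degrees require no special treatment in a DG method, and this is a main reason for using such methods with $hp$-refinement. Much of their analysis, however, rests on the principle that a function with small jumps is close to a conforming one. Estimates of this kind are available for fixed degree on meshes with hanging nodes [16], and with explicit dependence on the degree on conforming meshes [9]. In their work on preconditioning, Pazner and Kolev [19] observed that the constant deteriorates when a coarse element borders many fine elements of *lower* degree. They compensated for this in the solver, using block smoothers.

In this work, we show that for Maxwell's equations such interfaces make the discretization itself incorrect. We consider the symmetric interior penalty method with Nédélec shape functions on dyadic meshes of squares or cubes. Throughout, the penalty parameter satisfies $\eta\ge16$, which guarantees stability. The results are as follows.

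- Let an element of size $h$ and degree $p$ border elements of size $h/2$ and degree $p-k$. For fixed $k\ge1$ and $\eta$, and $p\to\infty$, there is a discrete eigenvalue asymptotic to $C_k\,\eta\,p^{2k+1}4^{-p}h^{-2}$, whatever the rest of the mesh may be (Theorem 1).
- On geometric corner meshes with a linear degree distribution and fixed $\eta$, these eigenvalues accumulate at **every** point of $[0,\infty)$ (Theorem 2).
- In two dimensions, suppose that the local ratios of mesh size to degree tend to zero. Removing the excess modes from the coarse traces then gives a spectrally correct method, with no restriction on irregularity or degrees (Theorem 3). On 1-irregular meshes with degree drops of at most one, the unmodified method is correct if and only if $\eta p^34^{-p}h^{-2}\to\infty$ uniformly over the hanging interfaces where the degree drops (Theorem 4).
- In three dimensions, failure can occur with degrees one and two on quasi-uniform 2-irregular meshes. The fields responsible are conforming, so no penalty removes them (Theorem 5).

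Earlier work on DG methods for this eigenvalue problem concerns mainly a uniform degree. The dependence of nonphysical modes on the penalty was studied in [14, 23], and spectral correctness under $h$-refinement was proved in [7]. For nonconforming meshes, the picture in [6, 8] is that standard methods are free of spurious modes on nested meshes of bounded irregularity, but may fail on general non-matching meshes. A projection-based remedy for the latter is given in [8]. Our examples are nested and have bounded irregularity. For *conforming* edge elements, discrete compactness is known for the $p$-version [4], and for the $hp$-version on 1-irregular rectangular meshes [3]. The latter result covers the planar meshes on which we show that the DG method fails. Degree-robust preconditioners for scalar DG problems are developed in [1, 5, 18, 19].

The paper is organized as follows. Section 2 defines the method and examines the traces at an $hp$-interface. Section 3 computes the spurious eigenvalue and treats geometric meshes. Section 4 contains the positive results in two dimensions, and Section 5 the three-dimensional example. Section 6 returns to the preconditioners of [19], and Section 7 gives conclusions.

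## 2. Discontinuous Galerkin discretization

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with connected boundary, tiled by unit lattice cubes called *roots*. Consider the problem
$$
\operatorname{curl}\operatorname{curl}u=\lambda u\ \text{ in }\Omega,\qquad \boldsymbol n\times u=0\ \text{ on }\partial\Omega .
$$
For $d=2$, the quantities $\operatorname{curl}u$ and $\boldsymbol n\times u$ are scalars. The kernel is $\nabla H^1_0(\Omega)$. The positive eigenvalues $\lambda_1\le\lambda_2\le\cdots$, counted with multiplicity, tend to infinity [2].

A mesh $\mathcal T$ is obtained from the roots by repeatedly splitting cubes into $2^d$ equal children. An element $K$ of level $\ell$ has side length $h_K=2^{-\ell}$, and is assigned a degree $p_K\ge1$. The mesh is *$m$-irregular* if elements sharing more than a point differ by at most $m$ levels.

Let $\mathcal Q_p$ denote the polynomials of degree at most $p$ in each variable. Let $\mathcal N_p$ denote the Nédélec space of fields whose $i$th component lies in $\mathcal Q_p$ and has degree at most $p-1$ in $x_i$. Set
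$$
V_h=\prod_K\mathcal Q_{p_K},\qquad V_C=V_h\cap H^1_0(\Omega),\qquad X_h=\prod_K\mathcal N_{p_K}.
$$

The skeleton $\Gamma$ consists of the boundary faces and the $(d-1)$-dimensional intersections $F=\partial K^-\cap\partial K^+$. On such an intersection,
$$
\{w\}=\tfrac12(w^-+w^+),\qquad [\![v]\!]=\boldsymbol n^-\times v^-+\boldsymbol n^+\times v^+,\qquad
\sigma=\eta\,\frac{\max(p_{K^-},p_{K^+})^2}{\min(h_{K^-},h_{K^+})} .
$$
One-sided values are used on $\partial\Omega$. Write $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ products on $\Omega$ and $\Gamma$. The interior penalty form (cf. [15]) is
$$
a(u,v)=(\operatorname{curl}_hu,\operatorname{curl}_hv)-\langle\{\operatorname{curl}_hu\},[\![v]\!]\rangle-\langle\{\operatorname{curl}_hv\},[\![u]\!]\rangle+\langle\sigma[\![u]\!],[\![v]\!]\rangle ,
$$
where the subscript $h$ indicates elementwise differentiation. The discrete eigenpairs solve
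$$
a(u,v)=\lambda(u,v)\qquad\text{for all }v\in X_h. \tag{1}
$$
Let $\lambda_{h,1}\le\lambda_{h,2}\le\cdots$ be the positive eigenvalues. A sequence of discretizations is *spectrally correct* if $\lambda_{h,j}\to\lambda_j$ for every $j$.

**Remark 1.** Unmarked norms are $L^2$ norms. The constants in $\lesssim$ and $\approx$ are independent of the mesh, the degrees and $\eta$, but may depend on quantities declared to be fixed.

### 2.1. DG norms and estimates

Let $W_h=\operatorname{curl}_hX_h$. For $d=2$, this is $\prod_K\mathcal Q_{p_K-1}$. A polynomial $q$ of degree less than $p$ on an interval of length $h$ satisfies $q^2\le p^2h^{-1}\|q\|^2$ at the endpoints. Each component of $w\in W_h$ is paired with jumps on four faces of $K$, and has degree less than $p_K$ in the directions normal to them. Since $\eta\ge16$, it follows that
$$
|\langle\{w\},j\rangle|\le\tfrac12\|w\|\,\|\sigma^{1/2}j\|_\Gamma \tag{2}
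$$
for all $w\in W_h$ and all $j\in L^2(\Gamma)$, with $j$ tangential if $d=3$. Consequently,
$$
\tfrac12|v|_{\rm DG}^2\le a(v,v)\le\tfrac32|v|_{\rm DG}^2,\qquad |v|^2_{\rm DG}=\|\operatorname{curl}_hv\|^2+\|\sigma^{1/2}[\![v]\!]\|_\Gamma^2. \tag{3}
$$
The kernel of $a$ is therefore $\nabla V_C$, and
$$
\lambda_{h,j}=\min_S\max_{0\neq v\in S}\frac{a(v,v)}{\operatorname{dist}(v,\nabla V_C)^2}. \tag{4}
$$
Here the distance is taken in $L^2$, and $S$ ranges over the $j$-dimensional subspaces that meet the kernel trivially.

### 2.2. Legendre basis at an $hp$-interface

An *interface of type $(p,k)$* is a face $e$ of an element $K_0$ of degree $p$ that is shared with $2^{d-1}$ elements of half the size, all of degree $p-k$. We fix $k\ge1$, write $n=p-1$, and let $n\to\infty$.

Until Theorem 1 we take $d=2$. After a similarity transformation,
$$
K_0=(-1,1)\times(-2,0),\qquad K_1=(-1,0)\times(0,1),\qquad K_2=(0,1)^2,
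$$
and $e=(-1,1)\times\{0\}$. Let $e'$ be the common side of $K_1$ and $K_2$.

Let $L_m$ be the Legendre polynomials, and set $\Lambda_m=(L_{m+1}-L_{m-1})/(2m+1)$ for $m\geq1$. Then
$$
\Lambda_m'=L_m,\qquad \Lambda_m(\pm1)=0,\qquad \|\Lambda_m\|\lesssim m^{-3/2},\qquad |\Lambda_m|\le m^{-1}.
$$
The *coarse trace* of $v\in X_h$ is the trace $f$ of $v_1|_{K_0}$ on $e$. It has degree at most $n$, and we denote its $L_n$ coefficient by $c(v)$.

Let $\Pi$ be the $L^2(-1,1)$ projection onto the fine trace space, which consists of the functions of degree at most $n-k$ on each half. Since $\sigma=\eta p^2$ on $e$, the part of the penalty that the fine elements cannot cancel is
$$
J(f)=\eta p^2\|f-\Pi f\|^2 .
$$
We abbreviate $J=J(L_n)$.

**Lemma 1.** *For each fixed integer $i>-k$,*
$$
\|L_{n+i}-\Pi L_{n+i}\|^2=(1+o(1))\frac{4^{-n-i}(2n)^{2(i+k-1)}}{n\,((i+k-1)!)^2}.
$$
*For $i\le-k$ the left-hand side vanishes.*

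*Proof.* By Rodrigues' formula, the $L_m$ coefficient of a polynomial $q$ is $\int q^{(m)}d\nu_m/(2m-1)!!$. Here $\nu_m$ is the probability measure proportional to $(1-x^2)^m\,dx$, which concentrates at $0$ as $m\to\infty$. For fixed $j$, the explicit coefficients of $L_n$ show that $L_n^{(n-j)}(x)/(2n-1)!!\to x^j/j!$ uniformly on $[-1,1]$. The $L_{n-j}$ coefficient of $L_n((x\pm1)/2)$ is therefore
$$
2^{j-n}\frac{(2n-1)!!}{(2n-2j-1)!!}\left(\frac{(\pm1/2)^j}{j!}+o(1)\right)=(1+o(1))\,2^{-n}\frac{(\pm2n)^j}{j!}.
$$
For $j=0$ it is exactly $2^{-n}$. Apply this with $n+i$ in place of $n$. On each half, $I-\Pi$ retains the modes $0\le j\le i+k-1$, and the last of them dominates. Each rescaled Legendre polynomial involved has squared norm $(1+o(1))/(2n)$. ∎

In particular,
$$
J=(1+o(1))\frac{\eta\,4^{k-p}p^{2k-1}}{((k-1)!)^2},\qquad J(L_{n-i})\lesssim n^{-2}J\quad(i\ge1), \tag{5}
$$
and $\varepsilon_n:=\sup_{\deg f\le n}\|f-\Pi f\|/\|f\|\lesssim n^{k-1}2^{-n}$. Thus a coarse trace can be exponentially close to a fine trace while being orthogonal to every conforming trace. The next lemma shows that the consistency terms barely affect this small penalty.

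**Lemma 2.** *Let $v\in X_h$ have coarse trace $f$. Then*
$$
2|\langle\{w\},f-\Pi f\rangle_e|\le\varepsilon_n\|w\|J(f)^{1/2}\qquad\text{for all }w\in W_h, \tag{6}
$$
*and $(1+\varepsilon_n)\,a(v,v)\ge J(f)$.*

*Proof.* The fine trace of $w$ lies in the range of $\Pi$. If $w_0$ is its trace from $K_0$, the left side of (6) thus equals $|\langle w_0-\Pi w_0,f-\Pi f\rangle_e|$. Since $\|w_0\|_e\le p\|w\|$, this gives (6).

Write $[\![v]\!]=j_0+j_1$, where $j_0=\pm(f-\Pi f)$ on $e$, $j_0=0$ elsewhere, and $j_1|_e$ lies in the range of $\Pi$. With $w=\operatorname{curl}_hv$,
$$
a(v,v)=\Big(\|w\|^2-2\langle\{w\},j_1\rangle+\|\sigma^{1/2}j_1\|_\Gamma^2\Big)+J(f)-2\langle\{w\},j_0\rangle .
$$
The bracket is nonnegative by (2). By (6) and (3), the last term has modulus at most $\frac12\varepsilon_n|v|_{\rm DG}^2\le\varepsilon_na(v,v)$. ∎

## 3. Spurious eigenvalues at $hp$-interfaces

### 3.1. A boundary layer problem

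We now determine the least $L^2$ norm of an almost conforming, almost curl-free field with $c(v)=1$. The optimal fields are concentrated in a layer of width $1/n$, and the answer is given by the following limit problem.

For $\beta=(\beta_j)_{j\in\mathbb Z}\in L^2(\mathbb R;\ell^2)$, put $\alpha_j=\frac12(\beta_{j-1}-\beta_{j+1})$. Call $\beta$ *admissible* if
$$
\alpha\in H^1(\mathbb R;\ell^2),\qquad \beta_j=0\text{ on }(-\infty,0)\text{ for all }j\ge1,\qquad\alpha_1(0)=\tfrac12 .
$$
Define the universal constant
$$
\gamma=\inf_{\beta\text{ admissible}}\mathcal E(\beta),\qquad \mathcal E(\beta)=\sum_j\int_{\mathbb R}\big(\beta_j^2+(\alpha_j')^2\big)\,dt .
$$
We have $\frac12\le\gamma\le\sqrt2$. Indeed, $\mathcal E(\beta)\ge\int_{-\infty}^0(4\alpha_1^2+(\alpha_1')^2)\,dt\ge2\alpha_1(0)^2$. For the upper bound, take $\beta_0=e^{-\sqrt2|t|}$ and all other $\beta_j$ equal to zero.

**Lemma 3.** *Let $v=v^{(n)}$ be piecewise polynomial fields on $K_0\cup K_1\cup K_2$ such that $v_1|_{K_0}$ has degree at most $n$ in $x$. Suppose that*
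$$
c(v)=1,\qquad n\|v\|=O(1),\qquad \|\operatorname{curl}_hv\|+n\|[\![v]\!]\|_{e\cup e'}\to0 .
$$
*Then $\liminf n^2\|v\|^2\ge\gamma$. Moreover, for each fixed $i$, the $L_{n-i}$ coefficient of the coarse trace is bounded.*

*Proof.* For $|t|<n$, expand
$$
v(x,t/n)=\sum_{j\ge-n}\big(\beta^n_j(t),\delta^n_j(t)\big)L_{n+j}(x).
$$
Parseval's identity gives
$$
n^2\|v\|^2\ge\sum_{j\ge-n}\frac{2n}{2n+2j+1}\int_{-n}^n\big((\beta^n_j)^2+(\delta_j^n)^2\big)\,dt. \tag{7}
$$
Fix $j$, put $m=n+j$, and define
$$
\alpha_j^n(t)=-n^2\int_{-1}^1v_1(x,t/n)\Lambda_m(x)\,dx=\frac{2n^2}{2m+1}\left(\frac{\beta^n_{j-1}(t)}{2m-1}-\frac{\beta^n_{j+1}(t)}{2m+3}\right).
$$
Differentiate, substitute $\partial_yv_1=\partial_xv_2-\operatorname{curl}_hv$, and integrate by parts in $x$. For $t\neq0$ this yields
$$
(\alpha_j^n)'=\frac{2n}{2m+1}\delta_j^n+n\int_{-1}^1(\operatorname{curl}_hv)\Lambda_m\,dx\pm n\Lambda_m(0)[\![v]\!]_{e'}\mathbf 1_{t>0}.
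$$
The last two terms have $L^2(dt)$ norms $O(\|\operatorname{curl}_hv\|)$ and $O(n^{1/2}\|[\![v]\!]\|_{e'})$. The jump of $\alpha_j^n$ at $t=0$ is $O(n^{1/2}\|[\![v]\!]\|_e)$. All three tend to zero.

It follows that $\alpha_j^n$ is bounded in $H^1(-n,0)$ and in $H^1(0,n)$, and so $\alpha_j^n(0^-)$ is bounded. Since $\beta_j^n(0^-)=0$ for $j\ge1$, induction on $i$ shows that $\beta^n_{-i}(0^-)$ is bounded. This is the second assertion.

Pass to a subsequence realizing the lower limit, along which all $\beta_j^n$ and $\delta_j^n$ converge weakly, to $\beta_j$ and $\delta_j$. Then $\alpha_j^n$ converges to $\alpha_j=\frac12(\beta_{j-1}-\beta_{j+1})$ weakly in $H^1$ of bounded intervals on either side of $0$. The limit has no jump at $0$, and $\alpha_j'=\delta_j$. Also, $\alpha_1^n(0^-)\to\frac12$ because $c(v)=1$. By (7) and weak lower semicontinuity, $\beta$ is admissible and $\mathcal E(\beta)\le\liminf n^2\|v\|^2$. ∎

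**Lemma 4.** *Fix $\epsilon>0$. For large $n$ there is $\varphi\in V_h$, supported on $K_0\cup K_1\cup K_2$, vanishing on the boundary of this patch and continuous across $e'$, such that $g=\nabla_h\varphi$ satisfies*
$$
c(g)=1,\qquad a(g,g)=(1+o(1))J,\qquad \limsup n^2\|g\|^2\le\gamma+\epsilon .
$$
*In addition, $\|\varphi\|\lesssim n^{-2}$ and $\|\varphi^+-\varphi^-\|_e\lesssim n^{-1}\|[\![g]\!]\|_e$.*

*Proof.* Start from an almost optimal admissible $\beta$. Translate it slightly to the right, mollify on a smaller scale, discard all but finitely many components, and renormalize. These steps preserve the support condition and change $\mathcal E$ arbitrarily little. We may thus assume that finitely many $\beta_j$ are nonzero, that they lie in $H^1(\mathbb R)$, and that $\beta_0(0)=1$.

Polynomial multiples of $e^{-t/4}$ are dense in $H^1(0,\infty)$. Indeed, they are dense in $L^2(0,\infty)$, and the isomorphism $u\mapsto u/4-u'$ from $H^1$ to $L^2$ maps this family onto itself. Hence we may also assume that $\beta_j=P_j^\pm(t)e^{-|t|/4}$ for $\pm t\ge0$, with polynomials $P^\pm_j$, and with $P_j^-=0$ for $j\ge1$. Define
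$$
\chi_j(y)=\begin{cases}P_j^-(ny)(1+y/2)^{\lfloor n/2\rfloor},&-2\le y\le0,\\ P_j^+(ny)(1-y)^{\lfloor n/4\rfloor},&0\le y\le1.\end{cases}
$$
By dominated convergence, $\chi_j(t/n)$, extended by zero, tends to $\beta_j$ in $H^1(\mathbb R)$.

Let $\widetilde\Lambda_m(x)=\int_{-1}^x\Pi L_m$. This function agrees with $\Lambda_m$ at $-1$, $0$ and $1$. Set
$$
\varphi=\sum_j\chi_j(y)\Lambda_{n+j}(x)\ \text{ on }K_0,\qquad \varphi=\sum_j\chi_j(y)\widetilde\Lambda_{n+j}(x)\ \text{ on }K_1\cup K_2 . \tag{8}
$$
For large $n$, this function has the required degrees, continuity and boundary values. By Lemma 1, replacing $\widetilde\Lambda_{n+j}$ by $\Lambda_{n+j}$ changes $\varphi$ and $g$ by exponentially small amounts. Parseval's identity then gives $n^2\|g\|^2\to\mathcal E(\beta)$ and $\|\varphi\|\lesssim n^{-2}$.

The coarse trace of $g$ is $f=L_n+\sum_{j<0}\beta_j(0)L_{n+j}$. The broken curl of $g$ vanishes, and its only jump is $\pm(f-\Pi f)$ on $e$. Hence $a(g,g)=J(f)=(1+o(1))J$ by (5). On each half of $e$, this jump consists of $k$ Legendre modes of degree greater than $n-k$. The jump of $\varphi$ is its primitive, which gives the last estimate. ∎

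### 3.2. The interface eigenvalue

**Theorem 1.** *Let $d\in\{2,3\}$ and fix $k\ge1$. Consider a sequence of discretizations, each containing an interface of type $(p,k)$ and side length $h$, with $p\to\infty$ and $\eta p^{2k-1}4^{-p}\to0$. Then (1) has an eigenvalue $(1+o(1))\mu$, where*
$$
\mu=\frac{4^{k+1}}{\gamma\,((k-1)!)^2}\cdot\frac{\eta\,p^{2k+1}\,4^{-p}}{h^2}.
$$

*Proof.* Dilate so that $h=2$, which multiplies all eigenvalues by $h^2/4$. By (5), we have $J\to0$, and we must find an eigenvalue $(1+o(1))\widehat\mu$, where $\widehat\mu=n^2J/\gamma$. For fixed $r>0$, let
$$
m(r)=\min\{a(v,v)+r\widehat\mu\|v\|^2: v\in X_h,\ c(v)=1\}.
$$
We claim that
$$
m(r)/J\to1+r. \tag{9}
$$

Let $d=2$. Lemma 4 gives $\limsup m(r)/J\le1+r$. A minimizer $v$ therefore satisfies $|v|^2_{\rm DG}=O(J)$ and $n\|v\|=O(1)$, so Lemma 3 applies. It shows that $\liminf\widehat\mu\|v\|^2/J\ge1$, and that the top $k$ coefficients of the coarse trace $f$ are bounded. By (5), $J(f)=(1+o(1))J$, and Lemma 2 gives $\liminf a(v,v)/J\ge1$. This proves (9).

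For $d=3$, the patch is the planar one multiplied by the interval $-1<z<1$. Let $\zeta$ be the multiple of $1-z^2$ with unit $L^2$ norm. Put $\bar v=\int(v_1,v_2)\zeta\,dz$, and define $c(v)=c(\bar v)$. The $L^2$ norms of $\bar v$, its broken curl and its jumps are bounded by those of $v$, so Lemma 3 can be applied to $\bar v$. The proof of Lemma 2 is unchanged when $\Pi$ acts in the variable $x$. The reason is that the jump of $v_1$ is paired with $(\operatorname{curl}_hv)_3$, which has degree less than $p_K$ in $x$. Thus
$$
(1+\varepsilon_n)a(v,v)\ge\int J(f(\cdot,z))\,dz\ge J(\bar f).
$$
For the upper bound we use $\nabla_h(\varphi\zeta)=(g\zeta,\varphi\zeta')$. By the last two estimates of Lemma 4, the third component changes the energy and the squared norm by factors $1+O(n^{-2})$. So (9) holds for $d=3$ as well.

Finally, let $v_i$ be an $L^2$-orthonormal eigenbasis of (1), with eigenvalues $s_i\widehat\mu$, and put $w_i=Jc(v_i)^2/\widehat\mu$. Minimizing in this basis gives
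$$
\sum_i\frac{w_i}{s_i+r}=\frac J{m(r)}\to\frac1{1+r}.
$$
Combining the cases $r=1,2,3$ with coefficients $2,-9,8$, we obtain
$$
\sum_i\frac{w_i}{s_i+1}\cdot\frac{(s_i-1)^2}{(s_i+2)(s_i+3)}\to1-3+2=0 .
$$
The weights $w_i/(s_i+1)$ are nonnegative and their sum tends to $\frac12$. Hence $\min_i|s_i-1|\to0$. ∎

### 3.3. Geometric meshes

Fix a nonempty set of vertices of the root mesh and a slope $s>0$. The mesh $\mathcal T_L$ is obtained in $L$ steps, each of which splits all elements touching one of these vertices. Elements of level $\ell$ receive the degree $1+\lfloor s(L-\ell)\rfloor$. This is the standard construction for exponential convergence in the presence of corner singularities [20, 21]. Let $\Sigma_L$ be the set of positive eigenvalues of (1) on $\mathcal T_L$.

**Theorem 2.** *Let $d\in\{2,3\}$, and fix $s>0$ and $\eta\ge16$.*

1. *For every $\lambda\ge0$, $\ \liminf_{L\to\infty}\operatorname{dist}(\lambda,\Sigma_L)=0$.*
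2. *There is $C=C(s)$ such that, for every $b>0$, the interval $[b,Cb]$ meets $\Sigma_L$ for all sufficiently large $L$.*
3. *For large $L$, $\ \lambda_{h,1}\lesssim L^{2\lceil s\rceil+1}4^{-sL}$.*

*In particular, $\lambda_{h,j}\to0$ for every $j$, and no subsequence is spectrally correct.*

*Proof.* Let $k=\lceil s\rceil$ and $p_m=1+\lfloor sm\rfloor$. The differences $p_m-p_{m-1}$ equal $k-1$ or $k$. A run of differences equal to $k-1$ has length less than $1/(s-k+1)$. The set $M=\{m\geq1:p_m-p_{m-1}=k\}$ therefore has bounded gaps.

For $m\in M$ and $L\ge m+2$, the mesh $\mathcal T_L$ contains an interface of type $(p_m,k)$ between levels $L-m$ and $L-m+1$. Theorem 1 provides an eigenvalue $(1+o(1))\mu(m,L)$ as $m\to\infty$, where
$$
\mu(m,L)=C_0\,p_m^{2k+1}\,4^{L-m-p_m},\qquad C_0=C_0(k,\eta).
$$
The error term is uniform in $L$, since Theorem 1 applies to arbitrary sequences.

For part 1 it suffices to treat $\lambda>0$. Along $M$, the numbers $x_m=\log_4(C_0p_m^{2k+1}/\lambda)$ tend to infinity, with increments tending to zero. So for each large integer $N$ there is $m\in M$ with $x_m=N+o(1)$. Take $L=m+p_m-N$, which is at least $m+2$ because $N=O(\log m)$. Then $\mu(m,L)=\lambda4^{x_m-N}\to\lambda$.

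Part 3 follows by taking the largest $m\in M$ with $m\le L-2$.

For part 2, let $m$ run through $M\cap[\sqrt L,L-2]$. As $L\to\infty$, the first value of $\mu(m,L)$ tends to infinity and the last tends to zero. Each value is at most $C_1(s)$ times the next. One of them therefore lies in $[2b,2C_1b]$, and the corresponding eigenvalue lies in $[b,4C_1b]$. ∎

**Remark 2.** The solution operator of the time-harmonic problem $a(u,v)-\omega^2(u,v)=(f,v)$, when it exists, has $L^2$ norm at least $1/\operatorname{dist}(\omega^2,\Sigma_L)$. Thus there is no real frequency at which this problem is stable uniformly in $L$.

## 4. Spectral correctness in two dimensions

In this section $d=2$. A side $e$ of an element is *maximal* if it is not strictly contained in a side of another element. Let $p_e$ be the least degree among the elements having a side contained in $e$. We consider sequences of discretizations for which
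$$
\delta_h:=\max_{e\text{ maximal}}|e|/p_e\to0 . \tag{10}
$$
Note that $h_K/p_K\le\delta_h$ for all $K$. Condition (10) covers $h$-refinement, $p$-refinement and the meshes $\mathcal T_L$. The parameter $\eta\ge16$ may vary along the sequence.

### 4.1. A minimum rule for coarse traces

Let $Y_h\subseteq X_h$ consist of the fields whose coarse tangential trace has degree less than $p_e$ on every maximal side $e$ with hanging nodes. This is the minimum rule of conforming $hp$-methods [12], imposed on one side only. In a hierarchical basis it deletes $k$ shape functions at an interface of type $(p,k)$, and it introduces no constraints between elements. The space $Y_h$ contains $X_h\cap H_0(\operatorname{curl})$, so the kernel of $a$ is still $\nabla V_C$.

**Lemma 5.** *Under (10), every $\phi\in H_0^1(\Omega)$ is an $H^1$ limit of functions $\phi_h\in V_C$.*

*Proof.* By density, we may fix $r$ and a continuous $\phi$ that lies in $\mathcal Q_r$ on each root. Call a maximal side *low* if $p_e<r$. Low sides have length at most $r\delta_h$.

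For a dyadic point $z$, let $h_z$ be the spacing of the coarsest dyadic grid containing $z$, and let $\theta_z$ be the bilinear hat function of that grid at $z$. On a low side $e$, the difference between $\phi$ and its linear interpolant has a hierarchical expansion $\sum_zs_z\theta_z|_e$. The sum runs over the dyadic points interior to $e$, and $|s_z|\lesssim h_z^2$. Each $z$ is interior to at most one maximal side.

Let $\rho=\sum s_z\theta_z$, summed over all low sides. Then $\rho=0$ on $\partial\Omega$, and summing over levels gives $\|\nabla\rho\|_{L^\infty}\lesssim\delta_h$. On a maximal side $\tilde e$ that does not contain $z$ in its interior, $\theta_z$ is linear if $|\tilde e|\le h_z$, and zero otherwise. Hence $\phi-\rho$ is linear on the low sides, and has degree at most $r$ on the others.

Let $T_K$ denote transfinite interpolation of boundary values on $K$, with linear blending. Define $\phi_h|_K=T_K(\phi-\rho)$ if $p_K<r$, and $\phi_h|_K=\phi-T_K\rho$ otherwise. Then $\phi_h\in V_C$. The operator $T_K$ is bounded in the Lipschitz seminorm and reproduces linear functions. Since $h_K\le r\delta_h$ when $p_K<r$, we obtain $\|\nabla(\phi-\phi_h)\|_{L^\infty}\lesssim\delta_h$. ∎

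**Lemma 6.** *Every $w\in W_h$ with zero mean is the curl of a field $R_hw\in X_h\cap H_0(\operatorname{curl})$. The linear maps $R_h$ can be chosen so that the fields $R_hw$ with $\|w\|\le1$, over all meshes and degrees, form a precompact subset of $L^2$.*

*Proof.* Decompose orthogonally $w=w_0+\sum_Qw_Q$, where $Q$ runs over all squares in the refinement tree. Here $w_0$ is constant on each root, and $w_Q$ is supported in $Q$ with zero mean. If $Q$ has been split, then $w_Q$ is constant on each child. If $Q$ is an element, then $w_Q$ is a polynomial.

The function $w_0$ is the curl of a lowest-order conforming field $u_0$ on the root mesh. If $Q$ has been split, then $w_Q$ is the curl of a lowest-order field $u_Q\in H_0(\operatorname{curl};Q)$ on the four children, with $\|u_Q\|\lesssim h_Q\|w_Q\|$. These fields belong to $X_h$ however the mesh is refined further.

Suppose that $Q$ is an element of degree $p$, scaled to $(0,1)^2$. Let $(\nu_i,f_i)$, $1\le i<p$, be the $L^2$-normalized Galerkin eigenpairs of the Dirichlet Laplacian on $(0,1)$ in polynomials of degree $p$. Then $\nu_i\ge\pi^2i^2$, and each eigenpair converges in $\mathbb R\times H^1$ as $p\to\infty$, up to sign. The functions $q_0=1$ and $q_i=\nu_i^{-1/2}f_i'$ form an orthonormal basis of the polynomials of degree less than $p$. Define $u_Q$ linearly in $w_Q$ by assigning to $q_i(x)q_j(y)$, $(i,j)\neq(0,0)$, the field
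$$
\nu_i^{-1/2}\big(0,f_i(x)q_j(y)\big)\ \text{ if }i\ge j,\qquad -\nu_j^{-1/2}\big(q_i(x)f_j(y),0\big)\ \text{ if }i<j .
$$
These fields lie in $\mathcal N_p\cap H_0(\operatorname{curl};Q)$ and have the required curls. They are mutually orthogonal, have norms at most $1/(\pi\max(i,j))$, and converge individually as $p\to\infty$. For a fixed square $Q$, the possible $u_Q$ with $\|w_Q\|\le1$ thus form a precompact set. Again $\|u_Q\|\lesssim h_Q\|w_Q\|$.

Set $R_hw=u_0+\sum_Qu_Q$. Squares of equal level are disjoint, so the levels above $\ell$ contribute $O(2^{-\ell}\|w\|)$. Only finitely many squares have level at most $\ell$. The set in question is therefore totally bounded. ∎

**Lemma 7.** *Under (10), let $v_h\in Y_h$ with $|v_h|_{\rm DG}$ bounded. Then $v_h=u_h+\nabla\phi_h$, where $\phi_h\in V_C$ and the sequence $(u_h)$ is precompact in $L^2$.*

*Proof.* Every $F\in\Gamma$ is a full side of an adjacent element $K$ such that $[\![v_h]\!]|_F$ has degree less than $p_K$. On a conforming side, take the element of higher degree. On a hanging side, take the fine element; this is where the definition of $Y_h$ is used.

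Let $z_F$ be the field on $K$ that is parallel to $F$, has jump $[\![v_h]\!]$ on $F$, and decreases linearly to zero at the opposite side. Its other tangential traces vanish. The sum $z_h=\sum_Fz_F$ satisfies $\|z_h\|\lesssim\delta_h|v_h|_{\rm DG}$ and $\|\operatorname{curl}_hz_h\|\lesssim|v_h|_{\rm DG}$. Moreover, $v_h-z_h$ is conforming. Take $u_h=z_h+R_h\operatorname{curl}(v_h-z_h)$. ∎

Together, Lemmas 5 and 7 give a DG version of Kikuchi's discrete compactness property [17]. The next proof combines it with a weakly consistent discrete derivative, as in [13].

**Theorem 3.** *Let $d=2$ and assume (10). Then problem (1), posed on $Y_h$, is spectrally correct. No bound is needed on the irregularity of the meshes, on the ratios of neighboring degrees, or on $\eta\ge16$.*

*Proof.* Let $E_h$, $E$ and $Q_h$ be the $L^2$ projections onto $\nabla V_C$, $\nabla H_0^1$ and $W_h$. By Lemma 5 and (10), $E_h\to E$ and $Q_h\to I$ strongly.

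Let $u_1,\dots,u_j$ be orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_j$, and set
$$
\tilde u_i=(I-E_h)R_hQ_h\operatorname{curl}u_i. \tag{11}
$$
These fields are conforming, and $\operatorname{curl}\tilde u_i\to\operatorname{curl}u_i$. By Lemma 6 they are precompact. Any limit lies in $H_0(\operatorname{curl})\cap\ker E$ and has the same curl as $u_i$, so it equals $u_i$. Thus $\tilde u_i\to u_i$ in $H(\operatorname{curl})$, and (4) gives $\limsup\lambda_{h,j}\le\lambda_j$.

The first $j$ orthonormal discrete eigenfunctions with positive eigenvalues now have bounded energy, and they lie in $\ker E_h$. By Lemma 7, every subsequence has a further subsequence along which they converge in $L^2$ to orthonormal fields in $\ker E$. Let $v_h\to v$ be a fixed linear combination of them. By the min–max principle, $\lambda_j\le\liminf\lambda_{h,j}$ will follow once we show that $v\in H_0(\operatorname{curl})$ and $\|\operatorname{curl}v\|^2\le\liminf a(v_h,v_h)$.

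Define $r_h\in W_h$ by $(r_h,w)=\langle\{w\},[\![v_h]\!]\rangle$ for all $w\in W_h$, and put $w_h=\operatorname{curl}_hv_h-r_h$. By (2),
$$
a(v_h,v_h)=\|w_h\|^2+\|\sigma^{1/2}[\![v_h]\!]\|^2_\Gamma-\|r_h\|^2\ge\|w_h\|^2 .
$$
For $\psi\in C^\infty(\overline\Omega)$, integration by parts gives
$$
(w_h,\psi)=\big(v_h,(\partial_y\psi,-\partial_x\psi)\big)+\langle\{\psi-Q_h\psi\},[\![v_h]\!]\rangle .
$$
Jackson's theorem provides $\psi_h\in W_h$ with $\|\psi-\psi_h\|_{L^\infty}=O(\delta_h)$. Write $\psi-Q_h\psi=(\psi-\psi_h)-Q_h(\psi-\psi_h)$. For the first part use $\sigma^{-1}\le h_K$ on $\partial K$, and for the second use (2). This shows that the skeleton term is $O(\delta_h)$. Hence $v\in H_0(\operatorname{curl})$ and $w_h\rightharpoonup\operatorname{curl}v$, which completes the proof. ∎

### 4.2. The unmodified method

Suppose that the meshes are 1-irregular, and that on each side $e$ with a hanging node the coarse degree $p$ is at most $p_e+1$. Call $e$ *critical* if $p=p_e+1$, and set
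$$
\mu_e=\eta\,p^3\,4^{-p}\,|e|^{-2},\qquad \mu_h=\min_{e\text{ critical}}\mu_e ,
$$
with $\mu_h=\infty$ if no side is critical.

**Theorem 4.** *Let $d=2$. Under these assumptions and (10), problem (1) on $X_h$ is spectrally correct if and only if $\mu_h\to\infty$.*

*Proof.* Place a critical side $e$ in the coordinates of Section 2.2. Let $\Pi$ project onto its actual fine trace space, since one of the fine elements may have degree $p$ or more. On a half whose element has degree $p-1$, we have $\sigma=\eta p^2$, and $L_n-\Pi L_n$ is $2^{-n}$ times the rescaled $L_n$. On any other half it vanishes. So $J\approx\eta p4^{-p}$, and (6) remains valid.

Define $g_e=\nabla_h\varphi_e$, where
$$
\varphi_e=(1+y/2)^n\Lambda_n(x)\ \text{ on }K_0,\qquad \varphi_e=(1-y)^n\widetilde\Lambda_n(x)\ \text{ on }K_1\cup K_2, \tag{12}
$$
and $\varphi_e=0$ elsewhere. Write $c_e$ for the functional $c$ of this side. Direct computation gives, for all $n\ge1$,
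$$
c_e(g_e)=1,\qquad |g_e|^2_{\rm DG}=J,\qquad \|g_e\|\lesssim n^{-1},\qquad \|g_e\|_{L^1}\lesssim n^{-3/2}.
$$
Also, $\|\sigma^{1/2}[\![v]\!]\|_e^2\ge c_e(v)^2|g_e|^2_{\rm DG}$ for every $v\in X_h$. In the original coordinates, $\|g_e\|^2\lesssim\mu_e^{-1}|g_e|_{\rm DG}^2$.

Suppose that $\mu_h\to\infty$. Given $v\in X_h$, put $g=\sum_ec_e(v)g_e$. The tangential traces of $g_e$ vanish except on $e$ and $e'$, and $e'$ has no hanging node in its interior. So $v-g\in Y_h$. The jumps of the $g_e$ have disjoint supports, and the patches have bounded overlap. Hence $|g|_{\rm DG}\le|v|_{\rm DG}$ and $\|g\|^2\lesssim\mu_h^{-1}|v|^2_{\rm DG}$. Lemma 7 therefore holds for $X_h$, and the proof of Theorem 3 applies.

Conversely, suppose that along a subsequence there are critical sides with $\mu_e$ bounded. Since $|e|\le p\delta_h$, this forces $p\to\infty$. Since $|e|\le1$, it also forces $J\to0$. The functional $c_e$ vanishes on $\nabla V_C$, so Lemma 3 applies to $z=(I-E_h)g_e$. It gives $\|z\|\gtrsim n^{-1}$ in the reference coordinates.

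Return to the original coordinates, and multiply $g_e$ by a constant so that $\|z\|=1$. Then $a(z,z)\le C$ for some constant $C$. Moreover, $g_e$ is bounded in $L^2$ and tends to zero in $L^1$, so $g_e\rightharpoonup0$. For the fields (11) we obtain
$$
(z,\tilde u_i)=(g_e,\tilde u_i)\to0,\qquad a(z,\tilde u_i)=-\langle\{\operatorname{curl}\tilde u_i\},[\![g_e]\!]\rangle\to0,
$$
where the second limit follows from (6). Choose $j$ with $\lambda_{j+1}>\max(\lambda_j,C)$, and apply (4) to the span of $\tilde u_1,\dots,\tilde u_j,z$. Along the subsequence, $\limsup\lambda_{h,j+1}\le\max(\lambda_j,C)<\lambda_{j+1}$. ∎

**Corollary 1.** *On the planar meshes $\mathcal T_L$ with fixed slope $0<s\le1$, the method with penalty parameters $\eta_L\ge16$ is spectrally correct if and only if $\eta_LL^34^{-sL}\to\infty$.*

*Proof.* The function $p^34^{-p}$ decreases on the integers $p\ge2$, and all degrees are at most $1+sL$. There is a critical side of bounded level with $p=sL+O(1)$. Hence $\mu_h\approx\eta_LL^34^{-sL}$. ∎

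## 5. Bounded degrees in three dimensions

In three dimensions, a low-order element can constrain a coarse face that it does not touch. Such constraints can link up across the whole domain.

Let $\Omega=(0,1)^3$ and $h=1/N$, where $N\ge4$ is a power of two. We dilate by $N$ and start from the mesh of unit cubes. A *tube* is a translate of $U=(0,N)\times(0,1)\times(-1,1)$, meshed as follows.

- The lower cubes $K_i=(i,i+1)\times(0,1)\times(-1,0)$, $0\le i<N$, are not split. The upper cubes are split once.
- The children contained in $S=\{x:\operatorname{dist}(x,2\mathbb Z)<\frac12\}\times(0,\frac12)^2$ are split again.
- Let $D_i\subset S$ be the element with $y,z\in(\frac14,\frac12)$ that touches the plane $x=i+\frac12$. The elements $D_i$ have degree one, and all other elements of the tube have degree two.

We place $N^2/16$ tubes with period four in $y$ and $z$. They are separated from each other, and from the lateral boundary, by at least one layer of cubes. All cubes outside the tubes are unsplit and have degree one. The resulting mesh is quasi-uniform and 2-irregular.

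For $\psi\in V_h$ and a given tube, let $c_i(\psi)$ be the constant value of $\partial_y^2(\psi|_{K_i})$ on the edge $\{x=i,\ z=0\}$.

**Lemma 8.** *For all $\psi\in V_h$,*
$$
c_0(\psi)^2+\sum_{i=0}^{N-2}\big(c_i(\psi)+c_{i+1}(\psi)\big)^2\lesssim\|\psi^+-\psi^-\|^2_\Gamma,
$$
*where the exterior trace on $\partial\Omega$ is zero. In particular, all $c_i$ vanish on $V_C$.*

*Proof.* Suppose that $\psi$ has no jumps within distance two of $K_i$. Let $q(x,y)\in\mathcal Q_2$ be its trace on the top face of $K_i$.

Across the plane $x=i+\frac12$, the element $D_i$ borders an element of size $\frac12$. The trace of $\psi$ on the corresponding face of that element is bilinear on an open subset, and hence on the whole face. The lower edge of this face lies on the top of $K_i$. So $\partial_y^2q=0$ at $x=i+\frac12$. The same argument across $y=\frac12$ gives $\partial_x^2q=0$ at $y=\frac12$.

The degree-one cubes beside $K_i$ give $\partial_x^2q=0$ at $y=0$ and $y=1$. Since $\partial^2_xq$ is quadratic in $y$, it vanishes identically. Therefore $\partial_y^2q$ is linear in $x$ and vanishes at the midpoint. This means that $c_i+c_{i+1}=0$.

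The functional $c_i+c_{i+1}$ thus vanishes whenever the nearby jumps do. There are finitely many local configurations, each finite-dimensional, so the functional is bounded by a fixed multiple of the norm of those jumps. Likewise, $c_0$ is bounded by the trace at $x=0$. Summing over $i$ gives the result. ∎

**Theorem 5.** *On these meshes, there is a constant $C$, independent of $h$ and of $\eta\ge16$, such that (1) has at least $h^{-2}/16$ eigenvalues in $(0,C]$. The same holds for the conforming method on $X_h\cap H_0(\operatorname{curl})$. Neither method is spectrally correct as $h\to0$.*

*Proof.* We construct one conforming field in each tube. Let $\theta_i=\sin(\pi i/N)$. Let $W(x)$ be continuous and quadratic on each $(i,i+1)$, with
$$
W(i)=(-1)^i\theta_i,\qquad W(i+\tfrac12)=0 .
$$
Let $\overline W$ be its piecewise linear interpolant on $\frac12\mathbb Z$, and let $A=W(i+1)-W(i)$ on $(i,i+1)$. On this interval, $W-\overline W$ and $A-\overline W'$ are linear in $(\theta_i,\theta_{i+1})$ and vanish when $\theta_i=\theta_{i+1}$. Thus
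$$
|W-\overline W|+|W'-\overline W'|+|A-\overline W'|\lesssim N^{-1}. \tag{13}
$$

Let $B(y)=y(1-y)$. Let $Z(z)=1+z$ for $z\le0$, and $Z(z)=(1-2z)_+$ for $z\ge0$. Define
$$
\begin{aligned}
Z_*&=(1-4z)_+, & G&=\tfrac y2Z+\big(B-\tfrac y2\big)Z_* &&\text{in }S,\\
Z_*&=Z, & G&=BZ &&\text{in }U\setminus S .
\end{aligned}
$$
For fixed $x$, the function $G$ is continuous in $(y,z)$ and vanishes on the boundary of the cross-section. As functions of $x$, both $G$ and $Z_*$ are piecewise constant. They jump only at the points $i+\frac12$, where $W=\overline W=0$. In particular, $\overline WG\in H_0^1(U)$. Set
$$
v=\nabla(\overline WG)+\Big((A-\overline W')\,G,\ \ (W-\overline W)B'Z_*,\ \ (W-\overline W)B\,\mathbf 1_{z<0}\Big)
$$
in $U$, and $v=0$ elsewhere.

Each component of the second term is continuous in the two variables transverse to it, and vanishes on the parts of $\partial U$ to which it is tangent. Hence $v\in H_0(\operatorname{curl})$. On $K_i$, we have $v=(ABZ,\,WB'Z,\,WB)\in\mathcal N_2$. On each upper element, all factors are polynomials and $v\in\mathcal N_2$. On $D_i$, we have $Z_*=0$, and so
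$$
v=\tfrac12\big(AyZ,\ \overline WZ,\ \overline WyZ'\big)\in\mathcal N_1 .
$$
Therefore $v\in X_h$. By (13), $a(v,v)=\|\operatorname{curl}v\|^2\lesssim N^{-1}$.

Now let $\psi\in V_C$. By Lemma 8, the restriction of $\partial_y(v-\nabla\psi)_2$ to $K_i$ equals $-2W(i)$ on the edge $\{x=i,\ z=0\}$. Equivalence of norms on $\mathcal N_2$ gives
$$
\|v-\nabla\psi\|_U^2\gtrsim\sum_i\theta_i^2\approx N .
$$
The tubes are disjoint, so the quotient in (4) is $O(N^{-2})$ on the span of all $N^2/16$ fields. Undoing the dilation multiplies it by $N^2$. The fields are conforming and both methods have the kernel $\nabla V_C$, so the bound applies to both. ∎

**Remark 3.** The conforming space in Theorem 5 is the full intersection $X_h\cap H_0(\operatorname{curl})$. An implementation that recursively lowers the orders of entire faces and edges uses a smaller space. The theorem makes no claim about that space.

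## 6. Subspace correction preconditioners

We return to the scalar problem of [19]. Its interior penalty form on $V_h$ satisfies
$$
\mathcal A(u,u)\approx\|\nabla_hu\|^2+\|\sigma^{1/2}(u^+-u^-)\|^2_\Gamma .
$$
For a decomposition $V_h=\sum_iV_i$, let $P$ be the sum of the $\mathcal A$-orthogonal projections onto the subspaces, and let $\kappa(P)$ be its condition number. Then $\lambda_{\max}(P)\ge1$, and [22]
$$
\mathcal A(P^{-1}u,u)=\min_{u_i\in V_i,\ \sum u_i=u}\ \sum_i\mathcal A(u_i,u_i). \tag{14}
$$

Let $V_B$ consist of the functions that vanish at all interior Gauss–Lobatto nodes of all elements. Theorem 1 of [19] asserts that $V_h=V_B+V_C$ gives a condition number independent of the degree. The next result shows that this needs an additional hypothesis.

**Proposition 1.** *Let $d=2$ and fix $\eta$. If the mesh contains an interface of type $(p,1)$, then the decomposition $V_B+V_C$ has $\kappa(P)\gtrsim p$.*

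*Proof.* We use the reference coordinates, in which the energy is unchanged. The function (12) satisfies $\mathcal A(\varphi_e,\varphi_e)\lesssim p^{-2}$. Let $\varphi_e=u_b+u_c$ with $u_b\in V_B$ and $u_c\in V_C$. The trace of $u_c$ on $e$ has degree at most $p-1$. So the trace $f$ of $u_b|_{K_0}$ has $L_p$ coefficient $1/(2p-1)$.

Let $x_i$ and $\omega_i$, $0\le i\le p$, be the Gauss–Lobatto nodes and weights. We use the following standard facts [10, 11]. The rule is exact to degree $2p-1$, the discrete and exact $L^2$ norms are equivalent in degree $p$, and $\sum\omega_iL_p(x_i)^2=2/p$. Moreover, $\omega_0\approx\omega_1\approx x_1-x_0\approx p^{-2}$.

Put $D=\|\nabla u_b\|_{K_0}$. For $0<i<p$, the function $u_b(x_i,\cdot)$ vanishes at distance $O(p^{-2})$ from $e$. Hence
$$
\sum_{0<i<p}\omega_if(x_i)^2\lesssim p^{-2}D^2 .
$$
By the polynomial trace inequality, $f(x_0)^2\lesssim f(x_1)^2+p^{-2}\|f'\|_e^2\lesssim D^2$, and similarly at $x_p$. Therefore
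$$
\frac{2}{p(2p-1)}=\sum_i\omega_if(x_i)L_p(x_i)\lesssim p^{-3/2}D .
$$
This gives $\mathcal A(u_b,u_b)\gtrsim p^{-1}$, and the result follows from (14). ∎

This bound is asymptotic in $p$, so it does not conflict with the experiments at moderate degree in [19]. In three dimensions, robustness in the penalty can fail for every choice of local blocks.

**Proposition 2.** *On the meshes of Section 5, let $V_h=V_C+\sum_mV_m$. Suppose that each $V_m$ is supported in a set of diameter at most $rh$, where $r\ge1$, and that each element belongs to at most $M$ of these supports. Then*
$$
\kappa(P)\gtrsim\frac{\min(\eta,h^{-2})}{Mr^2}.
$$

*Proof.* We work in one dilated tube. For $u_m\in V_m$, the nonzero values $c_i(u_m)$ occur among $O(r)$ consecutive indices. Lemma 8 and the discrete Poincaré inequality, applied to $(-1)^ic_i(u_m)$, give
$$
\sum_ic_i(u_m)^2\lesssim r^2\eta^{-1}\mathcal A(u_m,u_m).
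$$
The $c_i$ vanish on $V_C$. So every decomposition $u=u_c+\sum_mu_m$ satisfies
$$
\sum_ic_i(u)^2\lesssim Mr^2\eta^{-1}\sum_m\mathcal A(u_m,u_m).
$$
Take $u=(-1)^i\theta_i(2i+1-2x)\,G$ on the part of the tube with $i<x<i+1$, and $u=0$ outside the tube. Then $u\in V_h$, and its jumps are $O(N^{-1})$. Hence $\mathcal A(u,u)\lesssim N+\eta/N$, while $\sum_ic_i(u)^2\approx N$. The result follows from (14). ∎

## 7. Conclusions

In this work we showed that nested meshes of bounded irregularity do not ensure spectral correctness of the interior penalty method once the degree varies. A fixed drop in degree across a hanging interface produces an eigenvalue whose size, relative to $\eta h^{-2}$, is exponentially small in the degree. On dyadic geometric corner meshes with linear degree distributions and a fixed penalty, these eigenvalues accumulate on the whole half-line. In two dimensions, a one-sided minimum rule removes them on arbitrary quadtree meshes under the resolution condition (10). In three dimensions, the full conforming subspace can itself be polluted, so a remedy that restricts the space must also discard conforming fields. We have not established such a remedy, nor treated other element shapes or other DG fluxes.
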